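# A Short Proof of the Sample Efficiency of Stochastic Kriging on Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding and Zhang showed that stochastic kriging with a tensor Markov kernel and a truncated sparse grid design converges at a rate in which the dimension affects only logarithmic factors. We give a one-page proof of their theorem that uses only orthogonal projections. The idea is to add artificial noise of variance $2^{-l}$ at the level-$l$ points of each coordinate. The classical noise-free argument then controls the approximation error and the simulation error together. The proof needs no Markov property and gives a smaller simulation error term. Separately, we show that their bounds under model misspecification fail without a boundary condition that their proof uses implicitly, and we prove stronger bounds with it.

*Key words:* stochastic kriging; sparse grid; tensor product kernel; convergence rate; model misspecification

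## 1. Introduction

When a simulation model is expensive to run, one often replaces it with a metamodel fitted to a limited number of runs. Stochastic kriging (Ankenman et al. 2010) does so by treating the response surface as a Gaussian process (GP) observed with noise. With isotropic kernels of finite smoothness, the number of runs needed for a given accuracy is exponential in the dimension $d$.

Ding and Zhang (2024), henceforth DZ, showed that tensor Markov (TM) kernels and truncated sparse grid (TSG) designs largely avoid this growth. Let $n$ be the number of design points, and let $\lambda$ be the largest noise variance among the sample means at these points. Their main theorem states that, if the model is correctly specified and $\lambda^{1/2}(\log n)^d\to0$, then the mean squared error (MSE) satisfies

$$
\sup_{\mathbf x\in(0,1)^d}\mathbb E\big[(\widehat Y_n(\mathbf x)-Y(\mathbf x))^2\big]
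=O\big(n^{-1}(\log n)^{2(d-1)}+\lambda^{1/2}(\log n)^d\big). \tag{1}
$$

This is their Theorem 3, and the deterministic case $\lambda=0$ is their Theorem 1.

Their proof passes through eight lemmas and two propositions. It imports an orthogonal expansion of TM kernels, estimates the norms of the basis functions, and identifies the posterior distribution on a TSG. It then treats the noise with a sampling inequality and an error bound for regularized interpolation. We show that none of these steps is needed.

### 1.1. Main Contributions

First, we give a short, self-contained proof of (1). Kriging is the best linear predictor, so it suffices to find one vector of weights that is both accurate and small. Accurate weights come from the classical sparse grid argument, which requires a product covariance. Simulation noise destroys the product form. We therefore put artificial noise inside each factor, with variance $2^{-l}$ at level $l$. This changes the one-dimensional error bound only by a constant. On a sparse grid the levels sum to at most some $N$, so the product of the artificial noises is white noise of variance at least $2^{-N}$. Weights that predict well despite this noise must be small.

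Second, the same proof gives more than (1). It replaces $\lambda^{1/2}(\log n)^d$ by $\lambda(\log n)^{d-1}$, places no condition on $\lambda$, and has explicit constants. It applies to every product of Lipschitz kernels and every design that contains a sparse grid.

Last, we revisit the companion results on misspecification, Theorems 2 and 4 of DZ. We give a counterexample to their statements and prove them, with better rates, under the conditions that their proofs use. The proof of (1) does not depend on this part.

### 1.2. Related Work

Truncating a tensor product of telescoping sums is due to Smolyak (1963). Wasilkowski and Woźniakowski (1995) analyze the resulting error, including the average case with nested orthogonal projections, and Bungartz and Griebel (2004) survey the field. Closest to our argument is Plumlee (2014), who identifies noise-free kriging on a sparse grid with Smolyak's algorithm and expresses its variance through one-dimensional variances. His formula and a one-dimensional estimate already give (1) for $\lambda=0$. Without the artificial noise, the first two steps of our proof are the easy inequality in that formula, and we claim no novelty for them.

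Recent analyses of kernel interpolation on sparse grids include Griebel et al. (2025) and Addy and Teckentrup (2026). Kempf and Wendland (2023) combine Smolyak's construction with kernel approximations whose parameters vary with the level. Regularized approximation and noisy data are treated through sampling inequalities and related norm inequalities by Rieger and Wendland (2017) and Ding et al. (2021). Our contribution is the artificial noise that replaces such inequalities. We know of no earlier use of it for this purpose.

For misspecification, we use the Lévy–Ciesielski midpoint construction, which is the probabilistic form of the basis in DZ, and a duality argument from the theory of superconvergence. The role of boundary conditions in that theory is known; see Schaback (2018) and Karvonen et al. (2026).

Sections 2–4 describe the predictor, the kernels, and the designs. Section 5 states the results, and Section 6 concludes. The proofs follow in the supplemental material.

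## 2. Stochastic Kriging

Let $Y$ be a zero mean GP on $(0,1)^d$ with kernel $k$, and let $\mathcal D=\{\mathbf x_1,\dots,\mathbf x_n\}$ be the design. At $\mathbf x_i$ we average $m_i$ replications, each with noise variance $\sigma^2(\mathbf x_i)$. The noises have mean zero and are independent of each other and of $Y$. Write $\bar{\mathbf Y}$ for the vector of averages, and set

$$
\mathbf K=\big(k(\mathbf x_i,\mathbf x_{i'})\big)_{i,i'},\quad
\mathbf k(\mathbf x)=\big(k(\mathbf x_i,\mathbf x)\big)_i,\quad
\boldsymbol\Sigma=\operatorname{diag}\big(\sigma^2(\mathbf x_i)/m_i\big),\quad
\lambda=\max_i\boldsymbol\Sigma_{ii}.
$$

For a fixed $\mathbf x$, the linear predictor $\mathbf a^\top\bar{\mathbf Y}$ has MSE $Q(\mathbf a)+\mathbf a^\top\boldsymbol\Sigma\mathbf a$, where

$$
Q(\mathbf a)=\mathbb E\Big[\Big(Y(\mathbf x)-\sum_i a_iY(\mathbf x_i)\Big)^2\Big]
=k(\mathbf x,\mathbf x)-2\mathbf a^\top\mathbf k(\mathbf x)+\mathbf a^\top\mathbf K\mathbf a .
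$$

Note that $Q$ depends on $Y$ only through its covariance. The stochastic kriging predictor is $\widehat Y_n(\mathbf x)=\mathbf k(\mathbf x)^\top(\mathbf K+\boldsymbol\Sigma)^{-1}\bar{\mathbf Y}$, with a pseudoinverse if necessary. Its weights solve the normal equations, so

$$
\mathbb E\big[(\widehat Y_n(\mathbf x)-Y(\mathbf x))^2\big]=\min_{\mathbf a\in\mathbb R^n}\big\{Q(\mathbf a)+\mathbf a^\top\boldsymbol\Sigma\mathbf a\big\}. \tag{2}
$$

## 3. Tensor Markov Kernels

A *TM kernel* is a product $k(\mathbf x,\mathbf x')=\prod_{j=1}^d k_j(x_j,x_j')$ with $k_j(s,t)=p_j(s\wedge t)\,q_j(s\vee t)$, where $p_j$ and $q_j$ are positive on $(0,1)$ and $p_j/q_j$ is strictly increasing. DZ also assume that $p_j$ and $q_j$ are continuously differentiable and solve a Sturm–Liouville equation $\mathcal L_jf=0$. We need only the following.

**Assumption 1.** The kernel is a product $k=\prod_{j=1}^d k_j$ of covariance functions on $(0,1)$. There is a constant $L$ such that, for all $j$, $s$, and $t$,

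$$
k_j(s,s)\le L,\qquad k_j(s,s)-2k_j(s,t)+k_j(t,t)\le L|s-t| .
$$

Every TM kernel with $p_j,q_j\in C^1[0,1]$ satisfies Assumption 1. Indeed, for $s<t$ the left side of the second inequality equals $p_j(s)[q_j(s)-q_j(t)]+q_j(t)[p_j(t)-p_j(s)]$.

**Remark 1.** We read the differentiability assumption of DZ on the closed interval $[0,1]$, as their proofs do. Some control at the endpoints is necessary for (1). For $d=1$, $p(s)=1/(1-s)$, and $q=1$, the MSE is unbounded for every finite design.

## 4. Sparse Grid Experimental Designs

A point $s\in(0,1)$ has *level* $\ell(s)=l$ if it is an odd multiple of $2^{-l}$. There are $2^{l-1}$ points of level $l$, and every point of $(0,1)$ is within $2^{-l}$ of one of them. Let $\mathcal X_l$ be the set of points of level at most $l$, so that $\mathcal X_0=\emptyset$.

For $\mathbf l\in\{1,2,\dots\}^d$, write $|\mathbf l|=\sum_jl_j$. For a dyadic point $\mathbf z$, write $\ell(\mathbf z)=(\ell(z_1),\dots,\ell(z_d))$. The *classical sparse grid* of level $\tau\geq1$ is

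$$
\mathcal X^{\mathsf{SG}}_\tau=\bigcup_{|\mathbf l|\le N}\mathcal X_{l_1}\times\dots\times\mathcal X_{l_d}=\{\mathbf z:|\ell(\mathbf z)|\le N\},\qquad N:=\tau+d-1 .
$$

A *TSG* is any design with $\mathcal X^{\mathsf{SG}}_\tau\subseteq\mathcal D\subsetneq\mathcal X^{\mathsf{SG}}_{\tau+1}$ for some $\tau$.

We need two counts. Implied constants throughout depend only on $d$ and the kernels. Exactly $\binom{m-1}{d-1}$ indices have $|\mathbf l|=m$, so $|\mathcal X^{\mathsf{SG}}_\tau|=\sum_{m=d}^N\binom{m-1}{d-1}2^{m-d}$. This sum lies between its last term and twice that term. Hence a TSG of size $n\to\infty$ satisfies

$$
n\asymp 2^NN^{d-1},\qquad N\asymp\log n,\qquad 2^{-N}\asymp n^{-1}(\log n)^{d-1}. \tag{3}
$$

Next, let $c_d=\sum_{i\ge1}i^{d-1}2^{-i}$. Since $N+i-1\le Ni$, for $0<\theta\le1/2$ we have

$$
\sum_{|\mathbf l|>N}\theta^{|\mathbf l|}=\sum_{i\ge1}\binom{N+i-1}{d-1}\theta^{N+i}\le c_d\,\theta^NN^{d-1}. \tag{4}
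$$

## 5. Sample Efficiency

### 5.1. Deterministic and Stochastic Simulation

**Theorem 1.** *Let $Y$ be a zero mean GP whose kernel satisfies Assumption 1, and suppose that the design contains $\mathcal X^{\mathsf{SG}}_\tau$. Then, for every $\lambda\ge0$,*

$$
\sup_{\mathbf x\in(0,1)^d}\mathbb E\big[(\widehat Y_n(\mathbf x)-Y(\mathbf x))^2\big]\le c_d\,(2L+2)^d\,N^{d-1}\max\{2^{-N},\lambda\}. \tag{5}
$$

*In particular, for TSG designs the left side is $O\big(n^{-1}(\log n)^{2(d-1)}+\lambda(\log n)^{d-1}\big)$.*

Taking $\lambda=0$ gives Theorem 1 of DZ. Under the hypothesis of their Theorem 3, eventually $\lambda\le1$, and so $\lambda\le\lambda^{1/2}$. Thus (1) follows in full.

### 5.2. Model Misspecification

Now suppose that the data come from a zero mean GP $Y^*$ with kernel $k^*=\prod_jk_j^*$, while the predictor $\widehat Y_n^{\mathsf{mis}}$ uses a TM kernel $k$. Let $\mathscr H_k$ denote the reproducing kernel Hilbert space of $k$. DZ assume that

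$$
\sup_{s\in(0,1)}\|\mathcal L_jk_j^*(s,\cdot)\|_{\mathscr H_{k_j}}<\infty,\qquad j=1,\dots,d. \tag{6}
$$

Their Theorems 2 and 4 assert that (1) then holds for $\widehat Y_n^{\mathsf{mis}}$ and $Y^*$, with the first term improved to $n^{-2}(\log n)^{3(d-1)}$. Condition (6) does not suffice for this.

**Proposition 1.** *Let $k_j(s,t)=e^{-|s-t|}$, $k_j^*(s,t)=e^{-(s-t)^2}$, and $\lambda=0$. There is $c>0$ such that, on all sufficiently large classical sparse grids,*

$$
\sup_{\mathbf x\in(0,1)^d}\mathbb E\big[(\widehat Y_n^{\mathsf{mis}}(\mathbf x)-Y^*(\mathbf x))^2\big]\ge c\,n^{-2}(\log n)^{4(d-1)} .
$$

This pair satisfies (6), because $\mathcal L_jf=f-f''$, $\mathscr H_{k_j}$ is the Sobolev space $H^1(0,1)$, and $k_j^*$ is smooth. For $d\ge2$ it therefore contradicts their Theorem 2. By continuity in $\boldsymbol\Sigma$, it also contradicts their Theorem 4 when the $m_i$ grow fast enough.

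The gap is an integration by parts without boundary terms. Their proof takes $\langle k_j^*(\cdot,t),\phi\rangle_{\mathscr H_{k_j}}$ to equal $\int_0^1\phi\,\mathcal L_jk_j^*(\cdot,t)$, up to normalization, for all $\phi$ in a basis of $\mathscr H_{k_j}$. Extending this identity to $\phi=k_j(s,\cdot)$ gives the representation below, with $w_j$ a multiple of $\mathcal L_jk_j^*$. Their proof also takes $p_j'q_j-p_jq_j'$ to be bounded away from zero, which implies $p_j+q_j>0$ on $[0,1]$. We make both conditions explicit.

**Assumption 2.** The kernel $k$ is a TM kernel with $p_j,q_j\in C^1[0,1]$ and $p_j+q_j>0$ on $[0,1]$. For each $j$ there is a measurable function $w_j$ such that

$$
k_j^*(s,t)=\int_0^1k_j(s,u)\,w_j(u,t)\,du,\qquad \sup_{u\in(0,1)}\|w_j(u,\cdot)\|_{\mathscr H_{k_j}}<\infty .
$$

**Theorem 2.** *Under Assumption 2, for TSG designs and every $\lambda\ge0$,*

$$
\sup_{\mathbf x\in(0,1)^d}\mathbb E\big[(\widehat Y_n^{\mathsf{mis}}(\mathbf x)-Y^*(\mathbf x))^2\big]=O\big(n^{-5/2}(\log n)^{4(d-1)}+\lambda(\log n)^{2d}\big).
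$$

The first term is $o(n^{-2})$. The second is the square of the noise term in (1), which DZ assume tends to zero. So the conclusions of their Theorems 2 and 4 hold under Assumption 2.

### 5.3. Budget Allocation

Suppose that the model is correctly specified and $\sigma^2$ is bounded. Bound (5) suggests taking $2^N$ replications at each point of a TSG. The total budget is then $B\asymp4^NN^{d-1}$, and the MSE is at most a constant times $B^{-1/2}(\log B)^{3(d-1)/2}$. Balancing the two terms of (1) gives only $B^{-1/3}$, up to logarithms.

## 6. Concluding Remarks

Under correct specification, the sample efficiency of stochastic kriging on sparse grids follows from the product form of the kernel and a one-dimensional increment bound. The Markov property enters only our analysis of misspecification. It is also the basis of the fast algorithms of DZ, which we do not revisit.

Bound (5) does not tend to zero when $\lambda$ is fixed. It would be interesting to know whether a different choice of artificial noise captures the gain from averaging nearby observations.

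## References

Addy EJ, Teckentrup AL (2026) Asymptotic and pre-asymptotic convergence of sparse grids for anisotropic kernel interpolation. arXiv:2604.10872.

Ankenman B, Nelson BL, Staum J (2010) Stochastic kriging for simulation metamodeling. *Oper. Res.* 58(2):371–382.

Aronszajn N (1950) Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68(3):337–404.

Bungartz HJ, Griebel M (2004) Sparse grids. *Acta Numer.* 13:147–269.

Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields and sparse grids. arXiv:2107.08595.

Ding L, Zhang X (2024) Sample and computationally efficient stochastic kriging in high dimensions. *Oper. Res.* 72(2):660–683. We refer to the text of arXiv:2010.06802.

Griebel M, Harbrecht H, Multerer M (2025) Kernel interpolation on generalized sparse grids. arXiv:2505.12282.

Karvonen T, Santin G, Wenzel T (2026) Piecewise linear interpolation via kernels. arXiv:2603.01555.

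Kempf R, Wendland H (2023) High-dimensional approximation with kernel-based multilevel methods on sparse grids. *Numer. Math.* 154:485–519.

Plumlee M (2014) Fast prediction of deterministic functions using sparse grid experimental designs. *J. Amer. Statist. Assoc.* 109(508):1581–1591.

Rieger C, Wendland H (2017) Sampling inequalities for sparse grids. *Numer. Math.* 136:439–466.

Schaback R (2018) Superconvergence of kernel-based interpolation. *J. Approx. Theory* 235:1–19.

Smolyak SA (1963) Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4:240–243.

Wasilkowski GW, Woźniakowski H (1995) Explicit cost bounds of algorithms for multivariate tensor product problems. *J. Complexity* 11(1):1–56.

---

# Supplemental Material

For a random variable $V$, write $\|V\|^2=\mathbb E[V^2]$. Orthogonality, projections, and limits of random variables refer to this norm.

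## EC.1. Convergence Rate Analysis under Correct Specification

**Proof of Theorem 1.** Fix $\mathbf x=(x_1,\dots,x_d)$. For each $j$, let $G_j$ be a zero mean GP with kernel $k_j$. For each $j$ and each dyadic $s\in(0,1)$, let $\xi_j(s)\sim\mathcal N(0,2^{-\ell(s)})$. Take all of these to be independent, and set

$$
Z_j(s)=G_j(s)+\xi_j(s),\qquad G(\mathbf y)=\prod_jG_j(y_j),\qquad Z(\mathbf z)=\prod_jZ_j(z_j).
$$

The field $G$ has covariance $k$, so we may use it in place of $Y$ to compute $Q$.

*Step 1: one coordinate.* Let $M_{j,l}$ be the projection of $G_j(x_j)$ onto the span of $\{Z_j(s):s\in\mathcal X_l\}$, with $M_{j,0}=0$. For $l\ge1$, choose $s$ of level exactly $l$ with $|x_j-s|\le2^{-l}$. By Assumption 1,

$$
\|G_j(x_j)-M_{j,l}\|^2\le\|G_j(x_j)-G_j(s)\|^2+\|\xi_j(s)\|^2\le(L+1)2^{-l}.
$$

The final bound also holds for $l=0$. The spans are nested, so the differences $D_{j,l}=M_{j,l}-M_{j,l-1}$, $l\geq 1$, are orthogonal. They sum to $G_j(x_j)$ and satisfy

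$$
\|D_{j,l}\|^2\le\|G_j(x_j)-M_{j,l-1}\|^2\le(2L+2)2^{-l}.
$$

*Step 2: multiply and truncate.* By independence across $j$, the products $D_{\mathbf l}=\prod_jD_{j,l_j}$ are orthogonal, sum to $G(\mathbf x)$, and satisfy $\|D_{\mathbf l}\|^2\le(2L+2)^d2^{-|\mathbf l|}$. Each $D_{\mathbf l}$ is a linear combination of the values of $Z$ on $\mathcal X_{l_1}\times\dots\times\mathcal X_{l_d}$, and this set lies in the design when $|\mathbf l|\le N$. Hence $\sum_{|\mathbf l|\le N}D_{\mathbf l}=\sum_ia_iZ(\mathbf x_i)$ for some deterministic weights $\mathbf a$ supported on $\mathcal X_\tau^{\mathsf{SG}}$. By (4),

$$
\Big\|G(\mathbf x)-\sum_ia_iZ(\mathbf x_i)\Big\|^2=\sum_{|\mathbf l|>N}\|D_{\mathbf l}\|^2\le\varepsilon:=c_d(2L+2)^d\,2^{-N}N^{d-1}. \tag{EC.1}
$$

*Step 3: separate the noise.* Expand

$$
Z(\mathbf z)=\sum_{J\subseteq\{1,\dots,d\}}\ \prod_{j\in J}\xi_j(z_j)\prod_{j\notin J}G_j(z_j).
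$$

Terms with different sets $J$ are orthogonal, even at different points, because some coordinate contributes the factor $\mathbb E[G_j(\cdot)\xi_j(\cdot)]=0$. The variable $G(\mathbf x)$ is a term with $J=\emptyset$. So the left side of (EC.1) is a sum of nonnegative contributions, one for each $J$.

The contribution of $J=\emptyset$ is $Q(\mathbf a)$. The contribution of $J=\{1,\dots,d\}$ is $\sum_ia_i^2\,2^{-|\ell(\mathbf x_i)|}$, since the products $\prod_j\xi_j(z_j)$ at distinct points are orthogonal. As $|\ell(\mathbf x_i)|\le N$ on the support of $\mathbf a$, we obtain

$$
Q(\mathbf a)+2^{-N}\sum_ia_i^2\le\varepsilon .
$$

By (2), the MSE is at most $Q(\mathbf a)+\lambda\sum_ia_i^2\le\max\{1,2^N\lambda\}\,\varepsilon$, which is (5). The rate for TSGs follows from (3). ∎

## EC.2. Convergence Rate Analysis under Model Misspecification

### EC.2.1. Proof of Theorem 2

Fix $\mathbf x$, and let $G_j$ and $G$ be as above. The process $G_j/q_j$ is a Brownian motion evaluated at the positive, strictly increasing times $p_j/q_j$. Therefore the values of $G_j$ at distinct points are linearly independent, and the same holds for $G$.

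*Step 1: one coordinate.* We drop the index $j$. Call the components of $(0,1)\setminus\mathcal X_l$ the $l$-cells. Put $\omega(s,t)=p(t)q(s)-p(s)q(t)$, which is positive for $s<t$. Let $I_0=0$. For $l\ge1$, let $I_lf=f$ on $\mathcal X_l$, and for $u$ in an $l$-cell $(s,t)$ let

$$
I_lf(u)=
\begin{cases}
f(t)\,p(u)/p(t), & s=0,\\
\big[\omega(u,t)f(s)+\omega(s,u)f(t)\big]/\omega(s,t), & 0<s<t<1,\\
f(s)\,q(u)/q(s), & t=1.
\end{cases}
$$

This operator reproduces $p$ on every cell but the last, and $q$ on every cell but the first. Its coefficients are nonnegative, and $I_l(p+q)\le p+q$ because $p/q$ is increasing. Hence the coefficients sum to at most $\max(p+q)/\min(p+q)$.

On a given cell, $k(\cdot,y)$ is a multiple of $p$ if $y$ lies to the right of the cell, and a multiple of $q$ if $y$ lies to the left. In either case $I_l$ reproduces it there. Thus

$$
G(u)-I_lG(u)\ \perp\ G(y)\qquad\text{for all $y$ outside the $l$-cell containing $u$.} \tag{EC.2}
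$$

In particular, $I_lG(u)$ is the projection of $G(u)$ onto the span of $\{G(s):s\in\mathcal X_l\}$. So $\|G(u)-I_lG(u)\|^2\le L2^{-l}$ by Assumption 1.

For $s$ of level $l$, let $\eta_s$ be $G(s)-I_{l-1}G(s)$ scaled to unit norm, and put $\psi_s(u)=\mathbb E[G(u)\eta_s]$. Distinct points of level $l$ lie in distinct $(l-1)$-cells. By (EC.2), the $\eta_s$ are therefore orthonormal, and those with $s\in\mathcal X_l$ form a basis of the span above. Moreover,

$$
\psi_s(u)=0\ \text{ if }|u-s|\ge2^{-l},\qquad \psi_s(u)^2\le\|G(u)-I_{l-1}G(u)\|^2\le2L\,2^{-l}. \tag{EC.3}
$$

*Step 2: the noise-free weights.* Return to $d$ dimensions, and put

$$
\eta_{\mathbf z}=\prod_j\eta_{j,z_j},\qquad
\psi_{\mathbf z}(\mathbf u)=\prod_j\psi_{j,z_j}(u_j),\qquad
\Delta_{\mathbf l}=\bigotimes_j(I_{j,l_j}-I_{j,l_j-1}).
$$

The $\eta_{\mathbf z}$ are orthonormal, and $G(\mathbf x)=\sum_{\mathbf z}\psi_{\mathbf z}(\mathbf x)\eta_{\mathbf z}$. The terms with $\ell(\mathbf z)=\mathbf l$ sum to $\Delta_{\mathbf l}G(\mathbf x)$. By (EC.3), at most one of them is nonzero.

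Each $\eta_{\mathbf z}$ is a combination of $G(\mathbf z)$ and values $G(\mathbf z')$ with $|\ell(\mathbf z')|<|\ell(\mathbf z)|$. If $\mathbf z$ belongs to the TSG $\mathcal D$, so do all such $\mathbf z'$. The $n$ variables $\eta_{\mathbf z}$, $\mathbf z\in\mathcal D$, thus form an orthonormal basis of the span of the $G(\mathbf x_i)$. Hence the noise-free kriging weights $\mathbf a^0=\mathbf K^{-1}\mathbf k(\mathbf x)$ satisfy

$$
\sum_ia_i^0\,G(\mathbf x_i)=\sum_{\mathbf z\in\mathcal D}\psi_{\mathbf z}(\mathbf x)\,\eta_{\mathbf z}. \tag{EC.4}
$$

The right side is a sum of at most $(N+1)^d$ terms $\Delta_{\mathbf l}G(\mathbf x)$. By Step 1, the coefficients of each term have a bounded absolute sum. Linear independence then gives

$$
\sum_i|a_i^0|=O(N^d). \tag{EC.5}
$$

Let $r(\mathbf u)$ be the covariance of the residual $G(\mathbf x)-\sum_ia_i^0G(\mathbf x_i)$ with $G(\mathbf u)$. By (EC.4), $r(\mathbf u)=\sum_{\mathbf z\notin\mathcal D}\psi_{\mathbf z}(\mathbf x)\psi_{\mathbf z}(\mathbf u)$. So (EC.3) and (4) give

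$$
\|r\|_{L^1}\le\sum_{|\mathbf l|>N}(2L)^d2^{-|\mathbf l|}\cdot2^{d-|\mathbf l|}=O(4^{-N}N^{d-1}). \tag{EC.6}
$$

*Step 3: change of kernel.* Put $w(\mathbf u,\mathbf y)=\prod_jw_j(u_j,y_j)$. The $\mathscr H_k$ norm of a tensor product is the product of the $\mathscr H_{k_j}$ norms of its factors (Aronszajn 1950). Hence $W:=\sup_{\mathbf u}\|w(\mathbf u,\cdot)\|_{\mathscr H_k}$ is finite.

For a finite combination of evaluations $\mu f=\sum_ic_if(\mathbf y_i)$, let $r_\mu=\sum_ic_ik(\mathbf y_i,\cdot)$. Then $\mu f=\langle f,r_\mu\rangle_{\mathscr H_k}$ for $f\in\mathscr H_k$, and $\|r_\mu\|_{\mathscr H_k}=\|\mu G\|$. Also $|r_\mu(\mathbf u)|=|\mathbb E[G(\mathbf u)\,\mu G]|\le L^{d/2}\|\mu G\|$. Applying $\mu$ to both arguments of $k^*$ and using Assumption 2 yields

$$
\|\mu Y^*\|^2=\int_{(0,1)^d} r_\mu(\mathbf u)\,\langle w(\mathbf u,\cdot),r_\mu\rangle_{\mathscr H_k}\,d\mathbf u
\le W\|r_\mu\|_{L^1}\|\mu G\|\le WL^{d/2}\|\mu G\|^2. \tag{EC.7}
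$$

Define $Q^*$ as $Q$ with $Y^*$ in place of $Y$. The first inequality in (EC.7), together with (EC.6) and Theorem 1 for $\lambda=0$, gives

$$
Q^*(\mathbf a^0)\le W\|r\|_{L^1}\,Q(\mathbf a^0)^{1/2}=O\big(2^{-5N/2}N^{3(d-1)/2}\big).
$$

*Step 4: simulation noise.* Let $\mathbf a=(\mathbf K+\boldsymbol\Sigma)^{-1}\mathbf k(\mathbf x)$ and $\mathbf b=\mathbf a-\mathbf a^0$. Since $\mathbf K\mathbf a^0=\mathbf k(\mathbf x)$, we have $Q(\mathbf a)=Q(\mathbf a^0)+\mathbf b^\top\mathbf K\mathbf b$. Comparing the minimizer $\mathbf a$ with $\mathbf a^0$ in (2), and using (EC.5),

$$
\mathbf b^\top\mathbf K\mathbf b+\mathbf a^\top\boldsymbol\Sigma\mathbf a\le(\mathbf a^0)^\top\boldsymbol\Sigma\mathbf a^0=O(\lambda N^{2d}).
$$

Apply (EC.7) to $\mu f=\sum_ib_if(\mathbf x_i)$. The MSE of $\widehat Y_n^{\mathsf{mis}}(\mathbf x)$ is then

$$
Q^*(\mathbf a)+\mathbf a^\top\boldsymbol\Sigma\mathbf a
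\le2Q^*(\mathbf a^0)+2WL^{d/2}\,\mathbf b^\top\mathbf K\mathbf b+\mathbf a^\top\boldsymbol\Sigma\mathbf a
=O\big(2^{-5N/2}N^{3(d-1)/2}+\lambda N^{2d}\big).
$$

No constant depends on $\mathbf x$, and (3) completes the proof. ∎

### EC.2.2. Proof of Proposition 1

Both kernels are continuous on $\mathbb R^d\times\mathbb R^d$, so the MSE extends continuously to the corner $\mathbf x=\mathbf 0$. It suffices to bound it from below there.

Steps 1 and 2 of the preceding proof do not involve $k^*$. On a classical sparse grid, (EC.4) and linear independence show that $\sum_ia_i^0f(\mathbf x_i)=\sum_{|\mathbf l|\le N}\Delta_{\mathbf l}f(\mathbf x)$ for every function $f$. Take

$$
f(\mathbf y)=\mathbb E[Y^*(\mathbf y)Y^*(\mathbf 0)]=\prod_je^{-y_j^2}.
$$

Here $p_j(s)=e^s$. So for $l\ge1$, the level-$l$ interpolant of $e^{-s^2}$ takes the value $\beta_l=\exp(-2^{-l}-4^{-l})$ at $0$. Put $\beta_0=0$. Then $\beta_l\to1$, and $\beta_l-\beta_{l-1}\ge e^{-3/4}2^{-l}$ for all $l\geq1$. The inequality is immediate for $l=1$, and for $l\geq2$ it follows from the mean value theorem for $e^{-h-h^2}$ on $[0,1/2]$.

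Since $\|Y^*(\mathbf 0)\|=1$, the Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\|Y^*(\mathbf 0)-\widehat Y_n^{\mathsf{mis}}(\mathbf 0)\|
&\ge f(\mathbf 0)-\sum_{|\mathbf l|\le N}\Delta_{\mathbf l}f(\mathbf 0)\\
&=\sum_{|\mathbf l|>N}\prod_j(\beta_{l_j}-\beta_{l_j-1})
\ \ge\ e^{-3d/4}\binom N{d-1}2^{-N-1},
\end{aligned}
$$

where the last step keeps only the indices with $|\mathbf l|=N+1$. The square of the right side has order $4^{-N}N^{2(d-1)}$. By (3), this is of order $n^{-2}(\log n)^{4(d-1)}$. ∎
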